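# The limits of PACMAN bounds: cross-entropy minimization can overfit as much as the worst interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** PACMAN bounds compare the test accuracy of a classifier with its training cross-entropy. For regular models with $\nu$ parameters, Vera, Rey Vega and Piantanida obtained an expected gap that is asymptotically at most $\nu/(2n)$. We determine the worst-case gap at finite sample size for exact cross-entropy minimization in log-linear models with $K$ labels. For all $K\ge2$ and $\nu\ge3$, we construct separable problems on which the unique minimizer with weight decay has negligible training loss and test error of order $\min\{1,\frac{\nu}{n}\log\frac{Kn}{\nu}\}$. A nearly separable variant covers plain maximum likelihood. The order is matched by an upper bound valid for all parameter vectors. In particular, logistic regression is not an optimal PAC learner, although its hard-margin limit is. For large label sets and odd $\nu$ we also find the leading constant: the gap is $(\lfloor\nu/2\rfloor+o(1))\log K/n$.

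**Keywords:** Generalization, Log-loss, Accuracy, Logistic regression, Lower bounds.

## 1 Introduction

A classifier is usually fitted with the negative log-loss and judged by its accuracy. The PACMAN analysis of Vera, Rey Vega and Piantanida [1] relates the two through the difference between the negative logarithm of the test accuracy and the training cross-entropy. They observe that this gap is a log-likelihood ratio, and they derive several bounds that scale as $1/n$.

For infinite hypothesis spaces, the most explicit of these bounds comes from Wilks' theorem. In a regular model with $\nu$ parameters, the expected gap is asymptotically at most $\nu/(2n)$, whatever the number of labels [1, Sec. 4.3]. This statement keeps the distribution fixed while $n$ grows. The natural improvement would be a bound $C\nu/n$ valid for every distribution and every $n$.

Such a bound cannot hold for all learning rules, because an adversary who chooses among the interpolating classifiers can lose logarithmic factors [2, 7]. But there are good reasons to expect it for the rule that motivates the analysis, cross-entropy minimization in a convex model. The minimizer is unique, so nothing is left for an adversary to choose. On separable data its direction also converges to the maximum-margin classifier as the weight decay vanishes [6], and that classifier has error $O(\nu/n)$.

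We show that the improvement fails nevertheless, and we determine by how much.

### 1.1 Our Contributions

- We construct separable problems on which every accurate minimizer of the penalized cross-entropy has test error of order $\min\{1,\frac\nu n\log\frac{Kn}\nu\}$. One problem works for all weight decays in any range fixed in advance (Theorem 4). A variant covers the maximum likelihood estimator (Theorem 5).
- We prove a PACMAN bound that holds uniformly over the parameters and shows that this order cannot be exceeded (Theorem 6).
- For large label sets we locate the leading constant between $\lfloor(\nu-1)/2\rfloor$ and $\lfloor\nu/2\rfloor$ (Theorem 7). With only three parameters, the minimizer can be correct on the training inputs and on no others (Example 1).

Section 2 fixes the setting and reviews earlier work. Section 3 describes the construction, Section 4 contains the main results, and Section 5 concludes. The longer proofs are in the appendix.

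### 1.2 Notation and conventions

Logarithms are natural unless a base is shown, and norms are Euclidean. In the statements of theorems, $c$ and $C$ are positive absolute constants, which we have not optimized. Throughout,
$$\Delta=\min\Big\{1,\frac\nu n\log\frac{Kn}{\nu}\Big\},\qquad m=\Big\lfloor\frac{\nu-1}2\Big\rfloor .$$

## 2 Setting and Basics

### 2.1 General Framework

Let $\mathcal Y=\{1,\dots,K\}$, and let $S$ consist of $n$ i.i.d. examples from a distribution $p$ on $\mathcal X\times\mathcal Y$. A feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^\nu$ defines the log-linear model
$$(\mathbf h_\theta(x))_y=\frac{e^{\langle\theta,\phi(x,y)\rangle}}{\sum_{y'}e^{\langle\theta,\phi(x,y')\rangle}},\qquad\theta\in\mathbb R^\nu .$$
For $K=2$ this is logistic regression. A *problem* is a pair $(\phi,p)$.

The *margins* of an example $(x,y)$ are the $K-1$ linear forms $\langle\theta,\phi(x,y)-\phi(x,y')\rangle$, $y'\ne y$. The log-loss of the example is $\log(1+\sum_t e^{-t})$, where $t$ runs over its margins. A problem is *separable* if some $\theta$ makes all margins positive almost surely.

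As in [1], we write
$$\mathrm{CE}_S(\theta)=\frac1n\sum_{(x,y)\in S}-\log(\mathbf h_\theta(x))_y,\qquad R_p(\theta)=1-\mathbb E\,(\mathbf h_\theta(x))_y,$$
$$\widetilde{\mathrm{CE}}_p(\theta)=-\log(1-R_p(\theta)),\qquad \mathrm{Gap}_S(\theta)=\widetilde{\mathrm{CE}}_p(\theta)-\mathrm{CE}_S(\theta).$$
The error probability of the arg-max classifier is $R_p^*(\theta)$. Note that $\mathrm{Gap}_S\ge R_p-\mathrm{CE}_S$.

Training with weight decay $\lambda\ge0$ minimizes the convex function
$$J_{S,\lambda}(\theta)=\sum_{(x,y)\in S}-\log(\mathbf h_\theta(x))_y+\lambda\|\theta\|^2 .$$
An *$\eta$-minimizer* is a point whose value is within $\eta$ of the infimum.

### 2.2 Some Known Results on linear classifiers

Three results are closest to ours. None of them is used in the proofs.

**Theorem 1** ([3]). *For $K=2$ and every separable problem, the hard-margin support vector machine has error $O((\nu+\log(1/\delta))/n)$ with probability at least $1-\delta$.*

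For any $K$, the hard-margin solution is determined by at most $\nu$ examples. The leave-one-out argument of [8] therefore bounds its expected error by $\nu/(n+1)$.

**Theorem 2** ([2]). *There are feature maps for which some consistent learning rule needs $\Omega((\nu\log K+\log(1/\delta))/\varepsilon)$ examples to reach error $\varepsilon$ with probability $1-\delta$ on all separable problems.*

The rule in this theorem is designed to fail, and other consistent rules succeed on the same problems. The same is true of the $\log(1/\varepsilon)$ lower bounds for consistent binary learners [7]. These results do not say which behaviour cross-entropy selects.

**Theorem 3** ([4, Theorem 2.1]). *In well-specified binary logistic regression with true parameter $\theta^\star$, $n\ge\nu\ge3$ and $\delta\le1/e$, the worst-case $(1-\delta)$-quantile of $n(\mathrm{CE}_S(\theta^\star)-\inf_\theta\mathrm{CE}_S(\theta))$ is of order $\nu\log(en/\nu)+\log(1/\delta)$.*

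Thus Wilks' scale is already known not to be uniform. The statistic in Theorem 3 compares two training losses, however, and gives no lower bound on test error.

Other negative results for logistic regression concern the excess log-loss [10] or the bias of the population minimizer under label noise [9]. Under regular designs the maximum likelihood estimator behaves well [11].

In general stochastic convex optimization, Burla and Livni [5] construct a unique empirical minimizer that overfits in dimension $6n$. We borrow from them the idea that a linear term can record the sample while a fixed convex function decodes it. Here the loss is prescribed and the dimension may be three. Moreover, the decoder must itself be assembled from training examples, so for $K=2$ it has at most $n$ terms.

## 3 PACMAN Analysis of the Minimizer

### 3.1 Definitions

Fix $L\ge1$ and a finite nonempty set $\Omega\subset[0,\infty)^L$. Its elements are called *leaves*. Their proper prefixes, including the empty one, are called *nodes*. We write $|\pi|$ for the length of a prefix and $\pi a$ for its extension by the digit $a$.

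A *system of walls* is a family of affine functions on $\mathbb R^2$. It consists of one *drive* $\psi_{\rm d}$, one *probe* $\psi_\pi$ for each node, and two *guards* $\psi_\omega^\pm$ for each leaf. Given multiplicities $M_\psi\in\{0,\dots,n\}$, set
$$\Phi_{M,\rho}(w)=\sum_\psi M_\psi e^{-\rho\psi(w)} .$$
We say that $M$ *encodes* the leaf $\omega$ if the drive and both guards of $\omega$ have positive multiplicity, and
$$M_{\psi_\pi}=a\,M_{\psi_{\rm d}}\qquad\text{whenever $\pi a$ is a prefix of $\omega$.}$$
The other multiplicities are arbitrary.

**Lemma 1.** *Fix $n$ and $\Omega$. For every sufficiently large $T$ there are a system of walls and points $w_\omega$ of norm at most one with the following properties.*

*(a) Every wall satisfies $\psi(w^\circ)\ge-1$, where $w^\circ=(0,1)$.*

*(b) Suppose that $M$ encodes $\omega$ and $|\rho-1|\le2T^{-1/2}$. Then $\inf\Phi_{M,\rho}\ge1/2$. Every $w$ with $\Phi_{M,\rho}(w)\le\Phi_{M,\rho}(w_\omega)+e^{-T/2}$ satisfies $\psi_\pi(w)\le-3T$ whenever $\pi0$ is a prefix of $\omega$.*

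The proof is in Appendix A.1. The guards bound a convex polygon with a corner near each $w_\omega$, and the drive presses $w$ against this polygon. A probe that is present acts as a barrier at a coarse scale and as a constant force at all finer scales. Its force rotates the gradient and selects a smaller cluster of corners, where the next probe is located.

The minimizer thus follows a path in a decision tree and violates every absent probe along that path. A hard constraint would use up one dimension each time it acted. The smooth terms do not, so the path can be arbitrarily long.

### 3.2 From walls to classifiers

Use the coordinates $\theta=(e^{-T/2}\rho,\,e^{-T}v)$, where $\rho\in\mathbb R$ and $v\in\mathbb R^{\nu-1}$. The vector $v$ consists of blocks $v_1,\dots,v_m\in\mathbb R^2$, plus one spare coordinate if $\nu$ is even.

A *packet* is a set of at most $K-1$ walls. For each block $b$ and packet $P$, create an input $(b,P)$ with a deterministic label. Its margins are
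$$\rho\big(T+\psi(v_b/\rho)\big),\qquad\psi\in P,$$
and any remaining margins equal $3T\rho$. Since the walls are affine, these are linear forms in $\theta$. They are therefore realized by a feature map, for any choice of the true labels.

By Lemma 1(a), all these margins are positive when $\rho>0$ and $v_b=\rho w^\circ$ for every $b$. Hence every distribution on these inputs is separable.

For maximum likelihood we also use an *anchor* input. It has one margin $-e^{-T}\rho$, and its remaining margins equal $3T\rho$.

Given a sample, let $M^b_\psi$ count its examples $(b,P)$ with $\psi\in P$. Block $b$ is *good* if $M^b$ encodes a leaf $\omega$. In that case, an input $(b,P)$ is *exposed* if $P$ contains a probe $\psi_\pi$ such that $\pi0$ is a prefix of $\omega$.

**Lemma 2.** *Fix $n,\nu,K,\Omega$ and $\Lambda\ge1$, and let $T$ be sufficiently large. Let $S$ be any sample of at most $n$ of these examples that has a good block, and let $N_*$ be its number of anchors. Let $\lambda\in[0,\Lambda]$, and assume that $\lambda\ge1/\Lambda$ or $N_*\ge1$. Then every $e^{-2T}$-minimizer $\hat\theta$ of $J_{S,\lambda}$ satisfies*
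$$\hat\rho\ge\tfrac12,\qquad J_{S,\lambda}(\hat\theta)\le N_*\log2+e^{-T/2},$$
*and gives every exposed input a margin of at most $-T$.*

The proof is in Appendix A.2. In particular, an exposed input is misclassified, and its true label receives probability at most $e^{-T}$.

## 4 Limits of PACMAN Bounds: Main Results

### 4.1 Lower bounds for cross-entropy minimization

**Theorem 4.** *Let $K\ge2$, $\nu\ge3$, $n\ge C\nu$ and $\Lambda\ge1$. There are a finitely supported separable problem and $\eta>0$ such that the following holds with probability at least $1-2e^{-cn\Delta}$. For every $\lambda\in[1/\Lambda,\Lambda]$, every $\eta$-minimizer $\hat\theta$ of $J_{S,\lambda}$ satisfies*
$$\mathrm{CE}_S(\hat\theta)\le e^{-n},\qquad\min\{R_p(\hat\theta),R_p^*(\hat\theta)\}\ge c\Delta .$$

*Proof.* Set
$$L=\Big\lfloor\min\Big\{\frac n{2m},\ \log_{16}\frac{Kn}{4m}\Big\}\Big\rfloor,\qquad U=\Big\lceil\frac{8^L}{K-1}\Big\rceil .$$
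Then $LU\le L+2\cdot16^L/K\le n/m$. Since $\nu/4\le m\le\nu/2$, a sufficiently large $C$ gives $L\ge96$ and $mL\ge c'n\Delta$ for an absolute constant $c'>0$.

*The distribution.* Let $\Omega$ consist of the vectors $(N_1,\dots,N_L)/N_0$, where the $N_k$ are nonnegative integers, $1\le N_0\le L$, and $N_1+\dots+N_L\le L$. Then $|\Omega|\le L\binom{2L}L\le8^L$.

Put the drive in a packet of its own. For each length, partition the probes of that length into at most $U$ packets. Do the same for the guards $\psi^+_\omega$, and separately for the guards $\psi^-_\omega$.

In every block, give each probe packet probability $1/(16n)$, and each drive or guard packet probability $L/(16n)$. These probabilities sum to at most $mLU/(4n)\le1/4$. Put the remaining mass on the input $(1,\emptyset)$.

*Poisson comparison.* Replace the counts of all inputs by independent Poisson variables with the same means. Conditioning on their total being $n$ recovers the true law, and that event has probability at least $1/(e\sqrt n)$.

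A Poisson variable of mean $\mu$ takes each value with probability at most $(2e\mu)^{-1/2}$ [17]. The count of $(1,\emptyset)$ has mean at least $3n/4$. So the true probability of any event concerning the other counts is at most $e\sqrt n\,(3en/2)^{-1/2}<2$ times its Poisson probability.

*One block in the Poisson model.* Reveal the count $N_0$ of the drive, and declare failure unless $1\le N_0\le L$. Next reveal the count $N_1$ of the packet containing the root probe. Then reveal the count $N_2$ of the packet containing the probe of the node $(N_1/N_0)$, and so on. Declare failure if the running sum $N_1+N_2+\cdots$ exceeds $L/2$. On reaching a leaf, declare failure if either of its guards is absent.

Each step inspects a new packet. Hence $N_0$ is Poisson with mean $L/16$, and $N_1,N_2,\dots$ may be taken to be independent Poisson variables with mean $1/16$. A Poisson variable of mean $L/16$ vanishes with probability $e^{-L/16}$, and exceeds $L/2$ with probability at most $(e/8)^{L/2}\le e^{-L/2}$. The block therefore fails with probability at most $5e^{-L/16}$.

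A block that does not fail is good, and at least $L/2$ digits of its leaf vanish. Its exposed inputs have total mass at least $L/(32n)$.

*All blocks.* The blocks are independent in the Poisson model. At least half of them fail with probability at most
$$2^m(5e^{-L/16})^{m/2}\le e^{-mL/64}.$$
Thus, with true probability at least $1-2e^{-mL/64}$, the exposed mass is at least $mL/(64n)$. Lemma 2, with $T\ge2n$ sufficiently large and $\eta=e^{-2T}$, completes the proof. ∎

For $K=2$, regularized logistic regression therefore has worst-case error of order at least $\frac\nu n\log\frac n\nu$. In view of Theorem 1, it is not an optimal PAC learner. Since $\Lambda$ may depend arbitrarily on $(n,\nu,K)$, selecting $\lambda$ from a predetermined finite grid of positive values does not help.

Without weight decay, the minimizer does not exist on separable data. A constant expected number of noisy examples restores existence and preserves the lower bound.

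**Theorem 5.** *Let $K\ge2$, $\nu\ge3$, $n\ge C\nu$ and $1\le\kappa\le n/4$. There is a problem with $\inf_\theta R_p^*(\theta)\le\kappa/n$ such that, with probability at least $1-4e^{-cn\Delta}-2e^{-\kappa}$, the function $\mathrm{CE}_S$ has a unique minimizer $\hat\theta$, and*
$$\mathrm{CE}_S(\hat\theta)\le\frac{3\kappa}n,\qquad\min\{R_p(\hat\theta),R_p^*(\hat\theta)\}\ge c\Delta .$$

The proof is in Appendix A.3. Taking $\kappa$ constant shows that the bound $\nu/(2n)$ of [1] has no distribution-free version with any constant in place of $1/2$. This holds even for maximum likelihood in an identifiable model with a convex loss. It does not contradict the asymptotic statement, because our distribution depends on $n$.

**Remark.** Three parameters are necessary for the bound on $R_p^*$ in Theorem 4. For a separable problem with $\nu=2$, the directions that give an example positive margins form an arc around a common separating direction. A direction lying in all $n$ training arcs can miss the test arc only if one endpoint of the test arc is strictly the most restrictive on its side. This has probability at most $2/(n+1)$.

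### 4.2 A matching PACMAN bound

**Theorem 6.** *Let $(s,D)$ be either of the pairs*
$$\text{(i)}\quad s=\nu,\quad D=\Big(\frac{81Kn^2}{\nu^2}\Big)^{\nu};\qquad\qquad\text{(ii)}\quad s=\nu(\nu+1),\quad D=2\,\nu!\binom ns(sK)^{\lfloor\nu/2\rfloor}.$$
*For every problem, every $n>2s$ and every $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\Big(1-\frac{2s}n\Big)\widetilde{\mathrm{CE}}_p(\theta)\le\mathrm{CE}_S(\theta)+\frac1n\log\frac{nD}{s\delta}\qquad\text{for all }\theta\in\mathbb R^\nu .\tag{1}$$

The proof is in Appendix A.4. It uses the Gumbel representation of the softmax [12] to turn both terms of the gap into membership probabilities for random polyhedra. The counting arguments that follow are classical [13, 14].

To compare (1) with the lower bounds, take pair (i) and $n\ge4\nu$. For $x\ge0$ and $0\le b\le1/2$, we have $e^{-(1-b)x}\le e^{-x}+bxe^{-x/2}\le e^{-x}+b$. Applying this with $x=\widetilde{\mathrm{CE}}_p(\theta)$ and $b=2\nu/n$ gives
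$$R_p(\theta)\le1-e^{-\mathrm{CE}_S(\theta)}+C\Delta+\frac{\log(1/\delta)}n\qquad\text{for all }\theta .$$
So Theorems 4 and 5 are sharp up to constants. In the worst case, the cross-entropy minimizer has the same order of error as the worst parameter vector with negligible training loss.

### 4.3 About the leading constant for large label sets

The error probability saturates at one, but the PACMAN gap continues to grow with $K$.

**Theorem 7.** *Fix $\nu\ge3$ and $\lambda>0$. Let $n\to\infty$ and $(\log K)/n\to\infty$.*

*(a) There are separable problems on which, with probability tending to one, the minimizer of $J_{S,\lambda}$ satisfies $\mathrm{CE}_S(\hat\theta)\le e^{-n}$ and*
$$\mathrm{Gap}_S(\hat\theta)\ge\Big(\Big\lfloor\frac{\nu-1}2\Big\rfloor-o(1)\Big)\frac{\log K}n .$$

*(b) On every problem, with probability at least $1-1/n$, every $\theta$ with $\mathrm{CE}_S(\theta)\le1$ satisfies*
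$$\mathrm{Gap}_S(\theta)\le\Big(\Big\lfloor\frac\nu2\Big\rfloor+o(1)\Big)\frac{\log K}n .$$

*Proof.* Part (b) follows from Theorem 6(ii) with $\delta=1/n$.

For (a), let $r=\lceil n/m+\sqrt{n\log n}\,\rceil$, and let $L$ be the largest integer with $3\binom{L+r}r+2\le K$. Take
$$\Omega=\{N/\|N\|_1:\ N\in\mathbb Z_{\ge0}^L,\ 1\le\|N\|_1\le r\},\qquad|\Omega|\le\binom{L+r}r .$$
For $0\le k<L$, let the packet $P_k$ contain the drive, all guards, and all probes of length $k$. It has at most $1+3|\Omega|\le K-1$ walls. Let $p$ be uniform on the $mL$ inputs $(b,P_k)$.

Suppose that a block receives between $1$ and $r$ examples, with count vector $N$. Its multiplicities then encode $N/\|N\|_1$, and all its unseen inputs are exposed. By Hoeffding's inequality, this happens in every block with probability at least $1-m(n^{-2}+e^{-n/m})$. On that event, Lemma 2 with large $T$ gives
$$\mathrm{CE}_S(\hat\theta)\le e^{-n},\qquad1-R_p(\hat\theta)\le r/L+e^{-T}\le2r/L .$$
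By maximality of $L$, we have $K\le5\big(e(L+1+r)/r\big)^r$. Hence
$$\log\frac L{2r}\ge\frac{\log K}r-O(1)=(m-o(1))\frac{\log K}n .\qquad∎$$

For odd $\nu$ the two constants agree. The coefficient is about half the number of parameters, as in the bound of [1], but its origin is different. Here it is the exponent in the upper bound theorem for polytopes.

**Example 1 (Memorization with three parameters).** In the last construction take $\nu=3$, $r=n$, any $L\ge n$, and $K=3\binom{L+n}n+2$. There is one block, and it is always good. For *every* sample, the minimizer classifies an input correctly if and only if that input occurs in the sample. With $L=100n$ we have $K=e^{O(n)}$ and a test error of at least $99\%$. On the same problem, the hard-margin classifier has expected error at most $3/(n+1)$.

This example also tests the inequality $\mathbb E\,\mathrm{Gap}_S(\hat\theta)\le I(S;\hat\theta)/n$ of [1, Sec. 4.2]. The minimizer depends only on the count vector, so $I(S;\hat\theta)\le\log\binom{L+n}n\le n\log(2eL/n)$. For large $T$, every sample satisfies
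$$\mathrm{Gap}_S(\hat\theta)\ge-\log(n/L+e^{-T})-e^{-T/2}\ge I(S;\hat\theta)/n-2 .$$
The gap tends to infinity with $L$. Thus the coefficient of $I(S;\hat\theta)/n$ cannot be reduced, even for this algorithm.

## 5 Conclusion

For cross-entropy minimization in log-linear models, the distribution-free remainder in the PACMAN bound on the error has order $\min\{1,\frac\nu n\log\frac{Kn}\nu\}$. Convexity and uniqueness of the minimizer remove neither logarithm, although the hard-margin rule removes both.

Our examples use features of very different magnitudes, and the tolerance $\eta$ is very small. They make no claim about well-conditioned designs or early stopping. For $K>2$ they use general label-dependent features, and we have not shown that the factor $\log K$ occurs when each class has its own weight vector. The leading constant for even $\nu$ also remains open.

## A Appendix

In A.1 and A.2, asymptotic notation refers to $T\to\infty$ with $n,\nu,K,\Omega,\Lambda$ fixed. It is uniform over the admissible multiplicities, $\rho$ and $\lambda$. The symbol $c_0$ denotes a positive quantity independent of $T$.

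### A.1 Proof of Lemma 1

**Directions.** Write $\mathbf u(\mu)=(-\mu,1)$. Fix $\beta>0$ such that $a\beta\le1/3$ for every digit $a$ occurring in $\Omega$. We assign to each prefix $\pi$ a vector $g_\pi=\gamma_\pi\mathbf u(\mu_\pi)$ with $\gamma_\pi>0$, and an interval $\mathcal I_\pi=[\mu_\pi-r_\pi,\mu_\pi+r_\pi]$. None of these depends on $T$.

At the root take $(\gamma,\mu,r)=(1,0,1)$. For a node $\pi$ and each child $\pi a$, set
$$f_\pi=\beta\gamma_\pi\mathbf u(\mu_\pi-r_\pi),\qquad g_{\pi a}=g_\pi-af_\pi .$$
Equivalently,
$$\gamma_{\pi a}=(1-a\beta)\gamma_\pi,\qquad\mu_{\pi a}=\mu_\pi+\frac{a\beta}{1-a\beta}\,r_\pi\in[\mu_\pi,\mu_\pi+r_\pi/2].$$
The slope $\mu_{\pi a}$ is strictly increasing in $a$. Give all children a common radius $r'\in(0,r_\pi/2]$, so small that the distinct numbers among $\mu_\pi$ and the $\mu_{\pi a}$ are at least $4r'$ apart. Then $\mathcal I_{\pi a}\subset\mathcal I_\pi$.

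Put $d_\pi=-(1,\mu_\pi+2r')$ and $z_{\pi a}=(\mu_{\pi a},\mu_{\pi a}^2/2)$. Since $\langle\mathbf u(\mu),d_\pi\rangle=\mu-\mu_\pi-2r'$,
$$\langle f_\pi,d_\pi\rangle<0,\qquad\langle\mathbf u(\mu),d_\pi\rangle\begin{cases}<0,&\mu\in\mathcal I_{\pi0},\\>0,&\mu\in\mathcal I_{\pi a},\ a>0.\end{cases}\tag{2}$$
For $\mu\in\mathcal I_{\pi a}$ and $a'\ne a$,
$$\langle\mathbf u(\mu),z_{\pi a'}-z_{\pi a}\rangle=\tfrac12\big[(\mu_{\pi a'}-\mu)^2-(\mu_{\pi a}-\mu)^2\big]>0 .\tag{3}$$

For a leaf $\omega$, set $f_\omega^\pm=\frac12\gamma_\omega\mathbf u(\mu_\omega\pm r_\omega)$. These two vectors are linearly independent and sum to $g_\omega$. Therefore
$$(0,1)-\sum_{\pi a\text{ prefix of }\omega}af_\pi=f_\omega^++f_\omega^- .\tag{4}$$

**Positions and walls.** Let $\epsilon=T^{-2}$, and place the root at the origin. For a node $\pi$ of length $k$, set
$$w_{\pi0}=w_\pi+\epsilon^{3k+1}d_\pi,\qquad w_{\pi a}=w_\pi+\epsilon^{3k+3}z_{\pi a}\quad(a>0).$$
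The point of every descendant of $\pi$ lies within $O(\epsilon^{3k+1})$ of $w_\pi$. In particular, all these points are $O(\epsilon)$.

The drive is $\psi_{\rm d}(w)=-\langle(0,1),w\rangle$. Every other wall belongs to a prefix $\pi$ of some length $k$ and has a vector $f$, namely $f_\pi$ for a probe and $f_\pi^\pm$ for a guard. Define
$$\psi(w)=\xi_\psi(w)+(3k+2)\log\frac1\epsilon,\qquad\xi_\psi(w)=\epsilon^{-(3k+2)}\langle f,w-w_\pi\rangle .$$
Each $f$ has a positive second coordinate, so $\xi_\psi(w^\circ)>0$ for large $T$. Since $\psi_{\rm d}(w^\circ)=-1$, this proves (a).

**The walls at a leaf.** Let $M$ encode $\omega$, and let $|\rho-1|\le2T^{-1/2}$. Then $\epsilon^{\rho-1}\to1$. For each probe or guard,
$$e^{-\rho\psi}=(1+o(1))\,\epsilon^{3k+2}e^{-\rho\xi_\psi},\qquad\nabla e^{-\rho\psi}=-(1+o(1))\,e^{-\rho\xi_\psi}f .\tag{5}$$
Apart from the two guards of $\omega$, each probe or guard falls into one of three cases.

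1. *$\pi a$ is a prefix of $\omega$, with $a>0$.* Then $w_\omega-w_\pi=O(\epsilon^{3k+3})$, so $\xi_\psi(w_\omega)=O(\epsilon)$.

2. *$\pi0$ is a prefix of $\omega$.* Then $M_\psi=0$. Also $w_\omega-w_\pi=\epsilon^{3k+1}(d_\pi+o(1))$, so (2) gives $\xi_\psi(w_\omega)\le-c_0/\epsilon$.

3. *$\pi$ is not a prefix of $\omega$.* Let $\tau$ be their longest common prefix, of length $j\le k-1$. Say that $\pi$ extends $\tau a$ and $\omega$ extends $\tau a'$. Then $f$ is a positive multiple of $\mathbf u(\mu)$ for some $\mu\in\mathcal I_{\tau a}$, and
$$w_\omega-w_\pi=\begin{cases}\epsilon^{3j+1}(d_\tau+o(1)),&a'=0,\\ \epsilon^{3j+1}(-d_\tau+o(1)),&a=0,\\ \epsilon^{3j+3}(z_{\tau a'}-z_{\tau a}+o(1)),&a,a'>0.\end{cases}$$
By (2) and (3), $\langle f,w_\omega-w_\pi\rangle\ge c_0\epsilon^{3j+3}\ge c_0\epsilon^{3k}$. Thus $\xi_\psi(w_\omega)\ge c_0\epsilon^{-2}$.

**Location of the near-minimizers.** Write $\Phi=\Phi_{M,\rho}$ and $M_0=M_{\psi_{\rm d}}$. Let $\Psi$ be $\Phi$ with the two guards of $\omega$ removed. The drive contributes $M_0(0,1)+o(1)$ to the gradient at $w_\omega$. The three cases, together with (4) and (5), give
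$$\Phi(w_\omega)=M_0+o(1),\qquad\nabla\Psi(w_\omega)=\alpha_+f_\omega^++\alpha_-f_\omega^-,\quad\alpha_\pm=M_0+o(1).$$
Put $q=3L+2$ and $\xi_\pm=\epsilon^{-q}\langle f_\omega^\pm,w-w_\omega\rangle$. By convexity of $\Psi$, for every $w$,
$$\Phi(w)-\Phi(w_\omega)\ge\epsilon^q\sum_\pm\Big[\alpha_\pm\xi_\pm+\alpha'_\pm\big(e^{-\rho\xi_\pm}-1\big)\Big],\qquad\alpha'_\pm=M_{\psi_\omega^\pm}\,\epsilon^{(\rho-1)q}.$$
For large $T$, all four coefficients lie in $[1/2,2n]$ and $\rho\in[1/2,2]$. Each bracket is then bounded below and tends to infinity as $|\xi_\pm|\to\infty$, uniformly in these quantities. In particular $\inf\Phi\ge M_0-o(1)\ge1/2$.

Now suppose that $\Phi(w)\le\Phi(w_\omega)+e^{-T/2}$. Since $e^{-T/2}\le\epsilon^q$ for large $T$, we get $\xi_\pm=O(1)$, and hence $w-w_\omega=O(\epsilon^q)$. For a probe in case 2, it follows that
$$\psi_\pi(w)\le-c_0T^2+O(\log T)\le-3T .\qquad∎$$

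### A.2 Proof of Lemma 2

Write
$$\bar J:=J_{S,\lambda}-N_*\log2=A(\rho)+\sum_bB_b(\rho,v_b)+\lambda e^{-2T}\|v\|^2,$$
where $B_b\ge0$ is the total loss of the examples in block $b$, and
$$A(\rho)=\lambda e^{-T}\rho^2+N_*\log\frac{1+e^{\rho e^{-T}}+(K-2)e^{-3T\rho}}2 .$$
For $\rho\in[3/4,2]$ we have $0\le A(\rho)=O(e^{-T})$, and
$$A'(\rho)=e^{-T}\big(2\lambda\rho+N_*(\tfrac12+o(1))\big)\ge c_0e^{-T}.$$
For nonnegative numbers $E_i$, $\log(1+\sum E_i)\le\sum\log(1+E_i)\le\sum E_i$. On the same range of $\rho$, this gives
$$\log\big(1+e^{-\rho T}\Phi_{M^b,\rho}(v_b/\rho)\big)\le B_b(\rho,v_b)\le e^{-\rho T}\Phi_{M^b,\rho}(v_b/\rho)+O(e^{-2T}).\tag{6}$$

**The coordinate $\rho$.** Let $\zeta=T^{-1/2}$. Let $\theta^\circ$ have $\rho=1+\zeta$, $v_b=\rho w^\circ$ for all $b$, and spare coordinate zero. By Lemma 1(a),
$$\ell:=\bar J(\theta^\circ)+e^{-2T}=A(1+\zeta)+O(e^{-T-\sqrt T})=O(e^{-T}).$$
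The convex set $\{\bar J\le\ell\}$ contains both $\theta^\circ$ and $\hat\theta$. For large $T$ it misses two hyperplanes:

- On $\rho=1+2\zeta$, we have $\bar J\ge A(1+\zeta)+c_0\zeta e^{-T}>\ell$.
- On $\rho=1-\zeta$, apply (6) and Lemma 1(b) to a good block. This gives $\bar J\ge\log(1+\frac12e^{-T+\sqrt T})>\ell$.

Hence $|\hat\rho-1|\le2\zeta$ and $\bar J(\hat\theta)=O(e^{-T})$. This proves the first two claims.

**A good block.** Suppose that $M^b$ encodes $\omega$. Put $\Phi=\Phi_{M^b,\hat\rho}$, $\hat w=\hat v_b/\hat\rho$ and $\hat B=B_b(\hat\rho,\hat v_b)$. Then $\hat B\le\bar J(\hat\theta)=O(e^{-T})$.

Replacing $\hat v_b$ by $\hat\rho w_\omega$ raises the penalty by at most $O(e^{-2T})$, and it cannot lower $\bar J$ by more than $e^{-2T}$. The upper bound in (6) therefore gives
$$\hat B\le e^{-\hat\rho T}\Phi(w_\omega)+O(e^{-2T}).$$
The lower bound in (6) gives $e^{-\hat\rho T}\Phi(\hat w)\le e^{\hat B}-1\le\hat B+O(e^{-2T})$. Consequently,
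$$\Phi(\hat w)\le\Phi(w_\omega)+O(e^{-(2-\hat\rho)T})\le\Phi(w_\omega)+e^{-T/2}.$$
By Lemma 1(b), each exposed input of this block has a margin of at most $\hat\rho(T-3T)\le-T$. ∎

### A.3 Proof of Theorem 5

Keep the nonempty packets and their probabilities from Theorem 4, and fix $T$ sufficiently large. Give the anchor probability $\kappa/n$. Spread the remaining mass, which is at least $1/2$, uniformly over *filler* inputs indexed by the unit vectors $u\in\mathbb R^{\nu-1}$. All margins of the filler $u$ equal $T'\rho+\langle u,v\rangle$, where $T'$ is chosen next.

Let $S'$ be the sample with its fillers removed. Only finitely many $S'$ are possible. For each one that has a good block and an anchor, fix a $\frac12e^{-2T}$-minimizer $\theta_{S'}$ of $J_{S',0}$. By Lemma 2, its coordinate $\rho$ is at least $1/2$.

We may therefore choose $T'$ so large that every filler has loss at most $e^{-2T}/(2n)$ at every $\theta_{S'}$, and has positive margins at the point $\theta^\circ$ of A.2. The second property gives $R_p^*(\theta^\circ)=\kappa/n$.

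Consider the following three events.

1. The exposed mass is at least $mL/(64n)$. The counts of the nonempty packets have the same law as before, so this fails with probability at most $2e^{-mL/64}$.
2. We have $1\le N_*\le4\kappa$. This fails with probability at most $e^{-\kappa}+(e/4)^{4\kappa}\le2e^{-\kappa}$.
3. The sampled filler directions lie in no closed hemisphere. By Hoeffding's inequality there are $r\ge n/4$ fillers, except with probability $e^{-n/8}$. By Wendel's theorem [16], $r$ independent uniform directions in $\mathbb R^{\nu-1}$ lie in a hemisphere with probability $\mathbb P(\mathrm{Bin}(r-1,\frac12)\le\nu-2)$. This is at most $e^{-cn}$ when $n\ge C\nu$.

Suppose that all three events hold. If all training margins are nonnegative at $(\rho,v)$, the anchor forces $\rho\le0$. The fillers then force $v=0$, and hence $\rho=0$. So every nonzero parameter has a negative training margin, and $J_{S,0}$ is coercive. The training margins also span the dual space, so $J_{S,0}$ is strictly convex.

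Its unique minimizer satisfies
$$J_{S',0}(\hat\theta)\le J_{S,0}(\hat\theta)\le J_{S,0}(\theta_{S'})\le\inf J_{S',0}+e^{-2T}.$$
Thus Lemma 2 applies to $\hat\theta$ and $S'$. It gives the lower bound on both risks, and also
$$n\,\mathrm{CE}_S(\hat\theta)\le4\kappa\log2+2e^{-T/2}\le3\kappa .\qquad∎$$

### A.4 Proof of Theorem 6

Attach independent standard Gumbel variables $\Gamma_1,\dots,\Gamma_K$ to each example $(x,y)$, and form the polyhedron
$$Q=\{\theta:\ \langle\theta,\phi(x,y)\rangle+\Gamma_y\ge\langle\theta,\phi(x,y')\rangle+\Gamma_{y'}\ \text{ for all }y'\ne y\}.$$
The Gumbel-max identity [12] states that $\mathbb P(\theta\in Q\mid x,y)=(\mathbf h_\theta(x))_y$. The sample therefore gives i.i.d. polyhedra $Q_1,\dots,Q_n$ with
$$\mathbb P(\theta\in Q_1)=e^{-\widetilde{\mathrm{CE}}_p(\theta)},\qquad\mathbb P\Big(\theta\in\bigcap_{i\le n}Q_i\,\Big|\,S\Big)=e^{-n\mathrm{CE}_S(\theta)}.\tag{7}$$

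By continuity, it suffices to prove (1) for rational $\theta$. For $a\in(0,1]$, let $\Theta_a$ be the set of rational $\theta$ with $\mathbb P(\theta\in Q_1)\le a$. Let $\mathcal E_a$ be the event that $\Theta_a$ meets $\bigcap_{i\le n}Q_i$. We first show, for both pairs $(s,D)$, that
$$\mathbb P(\mathcal E_a)\le D\,a^{n-s}.\tag{8}$$

**Pair (i).** We use a long ghost sample, as in [13]. Extend the sequence to $N=\lceil n^2/(a\nu)\rceil$ i.i.d. polyhedra. On $\mathcal E_a$, choose a witness $\theta$ using only the first $n$ of them.

A binomial variable is at most the ceiling of its mean with probability at least $1/2$. So with probability at least $\mathbb P(\mathcal E_a)/2$, some set $\{i\le N:\theta\in Q_i\}$ contains $\{1,\dots,n\}$ and has at most $aN+2n$ elements.

Each such set is determined by the membership pattern of $\theta$ in at most $NK$ half-spaces of $\mathbb R^\nu$. There are at most $(eNK/\nu)^\nu$ patterns. After a uniform permutation of the indices, a fixed set of at most $aN+2n$ elements contains $\{1,\dots,n\}$ with probability at most $(a+2n/N)^n\le a^ne^{2\nu}$. By exchangeability and $N\le2n^2/(a\nu)$,
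$$\mathbb P(\mathcal E_a)\le2\Big(\frac{2e^3Kn^2}{\nu^2}\Big)^{\nu}a^{n-\nu}\le Da^{n-\nu}.$$

**Pair (ii).** We use the bottom-vertex decomposition [14]. Fix $B>0$, and for $V\subset\{1,\dots,n\}$ put
$$P_V=[-B,B]^\nu\cap\bigcap_{i\in V}Q_i .$$
Given $S$, the offsets $\Gamma_y-\Gamma_{y'}$ have a joint density. Almost surely, therefore, constraints that are tight at a common point have linearly independent normals. Each $P_V$ is then either empty or a simple $\nu$-dimensional polytope.

To each complete flag of faces $F_0\subset\dots\subset F_\nu=P_V$, associate a *cell*: the convex hull of the lexicographically smallest vertices of $F_0,\dots,F_\nu$. The cells cover $P_V$. This follows by induction on the dimension, because every point of a face of positive dimension lies on a segment from its smallest vertex to one of its facets.

A simple $\nu$-polytope with at most $H$ facets has at most $2H^{\lfloor\nu/2\rfloor}$ vertices [15], and each vertex belongs to $\nu!$ complete flags. When $|V|=s$, there are at most $s(K-1)+2\nu\le sK$ facets. So $P_V$ has at most $2\,\nu!\,(sK)^{\lfloor\nu/2\rfloor}$ cells.

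Every cell of $P=P_{\{1,\dots,n\}}$ is a cell of some $P_V$ with $|V|=s$. To see this, let $V$ contain all examples that have a constraint tight at one of the vertices defining the cell. There are at most $\nu(\nu+1)=s$ such examples. The equalities defining the flag in $P$ also define a complete flag in $P_V$. The two polytopes coincide near each defining vertex, so that vertex is a local lexicographic minimum of its face in $P_V$. By convexity it is the global minimum.

Consequently, if $\Theta_a$ meets $P$, there are a set $V$ of size $s$ and a cell of $P_V$ that meets $\Theta_a$ and lies in $Q_i$ for every $i\notin V$. Given $(Q_i)_{i\in V}$, a cell that meets $\Theta_a$ lies in all the other $Q_i$ with probability at most $a^{n-s}$. A union bound over $V$ and the cells, followed by $B\to\infty$, proves (8).

**Integration.** Let $Z(x)=\sup\{e^{-n\mathrm{CE}_S(\theta)}:\theta\in\Theta_{e^{-x}}\}$, with $\sup\emptyset=0$. By (7), $Z(x)\le\mathbb P(\mathcal E_{e^{-x}}\mid S)$. Hence (8) gives $\mathbb EZ(x)\le De^{-(n-s)x}$.

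Put $r=n-2s$. For every rational $\theta$,
$$e^{r\widetilde{\mathrm{CE}}_p(\theta)-n\mathrm{CE}_S(\theta)}=e^{-n\mathrm{CE}_S(\theta)}\Big(1+\int_0^{\widetilde{\mathrm{CE}}_p(\theta)}re^{rx}\,dx\Big)\le1+\int_0^\infty re^{rx}Z(x)\,dx .$$
The right-hand side does not depend on $\theta$, and its expectation is at most $1+Dr/s\le Dn/s$. Markov's inequality gives (1). ∎
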